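# Invertibility of the Spatiotemporal E-GARCH Model on Large Networks: Tail Thresholds and Likelihood Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the spatiotemporal E-GARCH model relies on a filter that recovers the innovations from the returns. This paper studies whether the filter keeps working as the network grows. The main results concern the model with contemporaneous spillovers of log-volatility but no contemporaneous shock term. For a small shock coefficient, the filter is invertible uniformly over all networks if and only if the innovations have an exponential moment. For symmetric log-concave innovations we give an explicit parameter region. For Student innovations and networks of small diameter, the filter fails for every positive shock coefficient. It overestimates almost all of the $n$ variances for $\exp(n^c)$ periods, even when each single network is invertible with a Lyapunov exponent below a fixed negative number. On $d$-dimensional periodic lattices with a small shock coefficient, the critical tail index is $d$. For Gaussian innovations and sparse networks, the likelihood maximiser on a fine grid is asymptotically normal at rate $\sqrt{nT}$ in the explicit region whenever $\log n=o(T)$. For light tails, a small contemporaneous shock term adds a filtering error smaller than every power of its coefficient.

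## 1 Introduction

Volatility models are applied to ever larger collections of assets, and network models keep the number of parameters fixed as the collection grows. The spatiotemporal E-GARCH model of Meli Chrisko et al. (2025) combines this parsimony with the asymmetric response to news of Nelson (1991). Its volatility is driven by unobserved innovations, so likelihoods, residuals and forecasts all come from a recursive filter. The model is called invertible if the filter forgets its starting value. Meli Chrisko et al. (2025) examine invertibility numerically on 25 nodes and consistency by simulation on up to 49 nodes, and they recommend the model for large networks. Meli Chrisko et al. (2026) give a further empirical comparison.

For a single series, invertibility is well studied. Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018) base likelihood theory on contraction conditions for worst-case Lipschitz constants. Sorokin (2011) shows that, apart from a boundary case, the E-GARCH(1,1) filter is invertible exactly when its Lyapunov exponent at the true volatility is negative. These results hold in fixed dimension, and high dimension can behave differently. Rebeschini and van Handel (2015) prove that stability of the optimal filter can fail in infinite-dimensional hidden Markov models. Linearly stable lattices of coupled maps that fail to settle or synchronise have been found numerically (Politi et al., 1993; Baroni et al., 2001).

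This paper shows that on a large network the Lyapunov exponent does not decide whether the filter is usable. One has to compare the largest of the $n$ shocks with the diameter of the network. With light tails, we prove contraction at a rate that does not depend on the network. With Student tails and a small diameter, filtering errors regenerate one another for a stretched-exponential time. On lattices with a small shock coefficient, the two regimes meet where the tail index equals the dimension. The contraction also yields Gaussian likelihood inference with far more nodes than time points. Except in Theorem 2.2, the coefficient $\rho_0$ of the contemporaneous shocks is zero. We know of no earlier invertibility or likelihood theory for E-GARCH models that is uniform in the network.

Section 2 sets up the model and states the results on invertibility (Section 2.1) and estimation (Section 2.2). Section 3 evaluates the explicit condition at published estimates, and Section 4 concludes. All proofs are in the Appendix.

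## 2 Model Specification

A *network* is a non-negative $n\times n$ matrix with zero diagonal and unit row sums. Products and scalar functions of vectors act element-wise. The innovations $\varepsilon_t(i)$ are i.i.d. over times and nodes, with a density, mean zero and unit variance. Given networks $W_1$ and $W$, the returns are $Y_t=h_t^{1/2}\varepsilon_t$, where $\ell_t=\log h_t$ is the stationary solution of

$$\ell_t=\omega\mathbf 1+\rho_0W_1D_t+\rho_1D_{t-1}+\lambda_0W\ell_t+\lambda_1\ell_{t-1},\qquad D_t=|\varepsilon_t|+\Theta\varepsilon_t. \tag{2.1}$$

This is the model of Meli Chrisko et al. (2025) with a common intercept, which absorbs the centring of $D_t$. Throughout,

$$\lambda_0,\lambda_1,\rho_1>0,\qquad \lambda_0+\lambda_1<1,\qquad \rho_0\ge0,\qquad|\Theta|<1 .$$

The filter $\hat\ell_t$ follows (2.1) with $\varepsilon_t$ replaced by $Y_te^{-\hat\ell_t/2}$. Unless stated otherwise, its starting values are deterministic and bounded by a fixed constant. The filtering error is $x_t=(\ell_t-\hat\ell_t)/2$, so the residuals are $\varepsilon_te^{x_t}$. Put

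$$S=(I-\lambda_0W)^{-1},\qquad P=\lambda_1S,\qquad \beta=\frac{\lambda_1}{1-\lambda_0}<1,\qquad z_t=\frac{\rho_1}{2\lambda_1}D_t .$$

The matrix $P$ is non-negative, with row sums $\beta$ and $P_{ii}\ge\lambda_1$. We write $z\ge 0$ for a generic entry of $z_t$. If $\rho_0=0$, subtracting the two recursions gives

$$x_{t+1}=P\,[\,x_t+z_t(1-e^{x_t})\,]. \tag{2.2}$$

The bracket is the population map of Ricker (1954), on a logarithmic scale and with a random growth rate. We call the filter *uniformly invertible* on a class of networks if

$$\operatorname{err}_T(W)=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^nE\min(1,|x_t(i)|)$$

tends to zero as $T\to\infty$, uniformly over the class.

If $\rho_0>0$, each filtering step is an implicit equation, which can have several roots even when the past is known. For example, let $n=2$ and $\Theta=0$. Positive innovations $(u,v)$ and $(v,u)$ give the same returns whenever $\log u-cu=\log v-cv$, where $c=\rho_0/(2+2\lambda_0)$. For this reason we study exact invertibility at $\rho_0=0$.

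### 2.1 Properties of the model

We measure errors by the convex function $V(x)=e^x-1-x$, known as the Volterra function in population dynamics. The relevant condition is

$$Ee^{wz}\le 1+\frac{w\,Ez}{1-w}\qquad\text{for all }w<1. \tag{2.3}$$

It involves neither $W$ nor $\lambda_0$. The constants $c,C$ below never depend on the network or on time.

**Theorem 2.1.** *Let $\rho_0=0$.*

*a) If (2.3) holds, then on every network*

$$\max_iEV(x_t(i))\le\beta^{t-1}\max_iEV(x_1(i))\le C\beta^{t}.$$

*In particular, the filter is uniformly invertible on the class of all networks.*

*b) Condition (2.3) holds if the innovation density is symmetric and log-concave and*

$$\rho_1(1+|\Theta|)\,E|\varepsilon|\le2\lambda_1. \tag{2.4}$$

*It also holds for all sufficiently small $\rho_1$ if $Ee^{c|\varepsilon|}<\infty$ for some $c>0$.*

*c) If $Ee^{c|\varepsilon|}=\infty$ for all $c>0$, then for no parameter value is the filter uniformly invertible on the complete graphs with equal weights.*

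Under (2.3), the probability that some $|x_t(i)|$ with $t\ge b$ exceeds $\delta\in(0,1]$ is at most $Cn\beta^b/\delta^2$. A burn-in of order $\log n$ therefore suffices for all nodes at once. The next theorem extends the bound to the full model, whichever root the numerical solver returns.

**Theorem 2.2.** *Suppose that (2.3) holds and that $Ee^{c|\varepsilon|}<\infty$ for all $c$. There are $\bar\rho>0$, $\beta_1<1$ and constants $C_k$ with the following property. For $0\le\rho_0\le\bar\rho$ and all networks $W_1,W$, every filtering step has a root, and every non-anticipating choice of roots satisfies*

$$\max_iE\min(1,x_t(i)^2)\le C\beta_1^t+C_k\rho_0^k\qquad\text{for all }t,k\ge1 .$$

We now turn to heavy tails. The innovations have *Student-type tails of index $\nu>2$* if their density lies between two positive multiples of $(1+|u|)^{-\nu-1}$. Define the effective diameter

$$\Delta(W)=-\log\min_{i,j}P_{ij}.$$

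For complete graphs, $\Delta=O(\log n)$. If the non-zero weights are at least $w_*$, then $P_{ij}\ge\lambda_1(\lambda_0w_*)^{\operatorname{dist}(i,j)}$. Hence $\Delta=O(\log n)$ for equally weighted graphs of bounded degree and logarithmic diameter, and $\Delta=O(n^{1/d})$ for $d$-dimensional cubic grids and tori.

**Theorem 2.3.** *Let $\rho_0=0$, and let the innovations have Student-type tails of index $\nu$.*

*a) Suppose that $\beta E|1-z|<1$, which holds for small $\rho_1$. On every fixed network, $x_t\to0$ almost surely, and the top Lyapunov exponent of (2.2) at $x=0$ is at most $\log(\beta E|1-z|)$.*

*b) Let the parameters be arbitrary, and let the networks satisfy $\Delta(W_n)=o(n^\kappa)$ for some $\kappa\in(0,1/\nu)$. Fix $\eta\in(0,1)$ and $0<c<\min(\kappa,1-\kappa\nu)$. With probability tending to one as $n\to\infty$, the following holds for every $T\le\exp(n^c)$. At all but at most $2+CTn^{-\kappa}$ of the times $t\le T$,*

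$$\hat\ell_t(i)-\ell_t(i)\ge2n^\kappa\qquad\text{for at least }(1-\eta)n\text{ nodes }i .$$

*The same is true for the starting value $\hat\ell_1=\ell_1+\delta\mathbf 1$, for any fixed $\delta>0$.*

In part b), $\operatorname{err}_T(W_n)\to1$ whenever $T\to\infty$ and $T\le\exp(n^c)$, although the filter uses the true parameter.

The mechanism is a cycle. A filter that overestimates a variance misses part of a large shock, so it underestimates that variance in the next period. The next residual is then exponentially large. The matrix $S$ spreads it over the network, and all variances are overestimated again. To leave the cycle, many nodes must recover without any of them receiving a large shock.

On lattices, the diameter condition in part b) has the correct exponent.

**Theorem 2.4.** *Let $\rho_0=0$, and suppose that $E|\varepsilon|^\nu<\infty$ for some $\nu>d$. For all sufficiently small $\rho_1$, there are $c,C>0$ such that $\operatorname{err}_T(W)\le CT^{-c}$ on all tori $(\mathbb Z/m\mathbb Z)^d$, $m\ge3$, with Rook or Queen weights.*

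*Consequently, for Student-type tails of index $\nu$, the filter is uniformly invertible on these tori for all small $\rho_1$ if $\nu>d$, and for no $\rho_1$ if $\nu<d$.*

A shock of size $R$ disturbs a space-time region of volume $R^{d+1}$. The moment criterion for Boolean percolation (Gouéré, 2008) would thus suggest the threshold $d+1$. The threshold is $d$ because, deep inside that region, the overestimation is too large to be reversed by a new shock. Only the surface of the region produces new errors.

### 2.2 Parameter estimation

Let $\rho_0=0$ and write $\theta=(\omega,\rho_1,\rho_1\Theta,\lambda_1,\lambda_0)'$. Let $\mathcal K$ be a compact subset of

$$\{|\theta_3|\le\theta_2,\ \theta_4\ge0,\ \theta_5\ge0,\ \theta_4+\theta_5<1\}$$

with the true value $\theta_0$ in its interior. No invertibility condition is imposed on the other points of $\mathcal K$. With $N=nT$ and a burn-in $b$, the Gaussian log-likelihood is

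$$L(\theta)=-\frac12\sum_{t=b+1}^T\sum_{i=1}^n\Big(\hat\ell_t(i;\theta)+Y_t(i)^2e^{-\hat\ell_t(i;\theta)}\Big).$$

Let $\tilde\theta$ maximise $L$ over $\mathcal K$, and let $\hat\theta$ maximise it over $\mathcal K\cap(\sqrt N\log N)^{-1}\mathbb Z^5$. The mesh is negligible compared with the standard error. Discretising in this way is a device of Le Cam (see Le Cam and Yang, 2000).

Define the $n\times5$ matrices $R_{t+1}=(\mathbf 1,|\varepsilon_t|,\varepsilon_t,\ell_t,W\ell_{t+1})$. Let $J_t$ be the stationary solution of

$$J_{t+1}=P\operatorname{diag}(1-z_t)J_t-\tfrac12SR_{t+1},$$

and put $\mathcal I_n=2n^{-1}EJ_t'J_t$.

**Theorem 2.5.** *Let $\rho_0=0$, let the innovations be standard normal, and let $\theta_0$ satisfy (2.3). Let $T\to\infty$ with $\log n=o(T)$, $b/\log N\to\infty$ and $b/T\to0$. Suppose that the column sums of $W$ stay bounded and that $n^{-1}\sum_{i,j}W_{ij}^2$ stays bounded away from zero.*

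*a) The eigenvalues of $\mathcal I_n$ are bounded away from zero and infinity, and*

$$\sqrt{nT}\;\mathcal I_n^{1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_5),\qquad 2\{L(\hat\theta)-L(\theta_0)\}\Rightarrow\chi^2_5 .$$

*b) The maximiser over all of $\mathcal K$ satisfies $|\tilde\theta-\theta_0|^2=O_P(n^{-1}\log^3N)$.*

The conditions on $W$ hold for equally weighted graphs of bounded in-degree and out-degree. In part a), $n$ may be fixed or may grow almost exponentially in $T$.

## 3 Financial network volatility: the condition at published estimates

Meli Chrisko et al. (2025) report nine fits, and $\rho_0$ is insignificant in all of them. The table evaluates (2.4) at these estimates, using their temporal leverage coefficient, $\rho_0=0$ and normal innovations. Each cell shows the ratio of the left side of (2.4) to the right side, followed by $\beta$.

| Network | CAC 40 | DAX | NYSE |
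|---|---|---|---|
| Distance | 0.40; 0.92 | 0.17; 0.90 | 0.40; 0.75 |
| Correlation | 0.23; 0.80 | 0.26; 0.82 | 0.26; 0.90 |
| Piccolo | 0.20; 0.91 | 0.13; 0.91 | 0.19; 0.91 |

All ratios are well below one. With normal innovations, these parameter values give an invertible filter on every network of any size. With Student innovations, the same values fall under Theorem 2.3 b). That result is asymptotic in $n$ and does not imply failure for the 30 to 37 assets in these samples.

## 4 Conclusion and directions for future research

For $\rho_0=0$, whether the spatiotemporal E-GARCH filter scales depends on the innovation tails and on the geometry of the network. For small $\rho_1$, exponential moments are exactly what is needed to cover all networks, and tail index $d$ is critical on $d$-dimensional tori. Invertibility of every finite network, even with a uniformly negative Lyapunov exponent, is not enough.

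Several questions remain open. Condition (2.3) is sufficient, and we have not determined the full region of uniform invertibility. The boundary case $\nu=d$ is not covered. Asymptotic normality is proved for the grid maximiser only, and inference for $\rho_0>0$ is not treated.

## Appendix: Proofs

Let $\mathcal F_t$ be generated by the innovations up to time $t$, and let $\|\cdot\|$ be the maximum norm. Write

$$F_s(x)=V(x+s(1-e^x)),\qquad \phi(x)=\log\cosh x .$$

The function $\phi$ is convex and comparable to $\min(|x|,x^2)$, and $\phi(kx)\le\max(k,k^2)\phi(x)$ for $k\ge 0$. Both $\phi(x)$ and $\phi(e^x-1)$ are at most $CV(x)$. For every convex $G$ with $G(0)=0$, Jensen's inequality gives

$$G(Py)\le P\,G(y). \tag{A.1}$$

If $\rho_0=0$, then $x_1$ differs from $\sum_{k\ge1}P^kz_{1-k}$ by a bounded vector. Together with (2.2), this gives

$$x_1\ge\lambda_1z_0-C,\qquad x_{t+1}\le P(x_t+z_t). \tag{A.2}$$

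### Proof of Theorem 2.1

a) Let $\mu=Ez$ and $w=1-e^x<1$. By (2.3),

$$EF_z(x)=(1-w)Ee^{wz}-1-x-\mu w\le(1-w)-1-x=V(x). \tag{A.3}$$

Since $z_t$ is independent of $x_t$, (A.1) and (A.3) give $EV(x_{t+1})\le P\,EV(x_t)$. This proves the first inequality.

All entries of $P^k$, $k\ge1$, are at most $\beta$. Hence (2.3) gives

$$E\exp\Big(\sum_{k\ge1}(P^kz_{1-k})(i)\Big)\le\exp\Big(\frac{\mu}{1-\beta}\sum_{k\ge1}\beta^k\Big),$$

so $EV(x_1(i))\le C$. Uniform invertibility follows from $\min(1,x^2)\le CV(x)$.

b) Condition (2.3) is linear in the law of $z$, so we may condition on the sign of $\varepsilon$. Then $z$ has a log-concave density and, by (2.4), a mean $m\le1$. Its survival function is log-concave, so it crosses that of the exponential law with mean $m$ at most once, and from above. Thus $z$ is smaller than that law in convex order, and

$$Ee^{wz}\le\frac1{1-mw}=1+\frac{mw}{1-mw}\le1+\frac{mw}{1-w}\qquad(w<1).$$

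Now assume only an exponential moment. For small $\rho_1$ we have $Ez^2e^z\le\mu$. Condition (2.3) is equivalent to $EV(wz)\le\mu w^2/(1-w)$. For $0\le w<1$, this follows from $V(wz)\le w^2z^2e^z$.

For $w=-s<0$, use $V(-sz)\le s^2z^2/(1+sz)$. The function $u\mapsto u/(1+su)$ is increasing and concave, and the size-biased law of $z$ has mean $Ez^2/\mu\le1$. Jensen's inequality gives $EV(-sz)\le\mu s^2/(1+s)$.

c) On the complete graph, $P_{ij}\ge\lambda_0\lambda_1/n$. By (2.2) and (A.2),

$$x_2\le P(x_1+z_1)-M_n\mathbf 1,\qquad M_n=\frac cn\sum_jz_1(j)e^{\lambda_1z_0(j)}.$$

The summands are i.i.d. with infinite mean, so $M_n\to\infty$ in probability. Iterating (A.2) shows that $x_t(i)+\beta^{t-2}M_n$ is bounded above by a variable of bounded $L^1$ norm. Hence $x_t(i)\to-\infty$ in probability for each fixed $t\ge2$, and $\sup_W\operatorname{err}_T(W)\ge1-1/T$. ∎

### Proof of Theorem 2.2

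Put $a=\rho_0/(2-2\lambda_0)$ and $B=(1-\lambda_0)SW_1$, which is a stochastic matrix. The filter equations are

$$x_t=p_t+r_t,\qquad r_t=aB[D_t(1-e^{x_t})],\qquad p_{t+1}=P[x_t+z_t(1-e^{x_t})],$$

where $p_t$ is $\mathcal F_{t-1}$-measurable. Let $m_t=\max_iEV(p_t(i))$. The exponential moments give $m_1\le C$.

Drop the index $t$ and put $\delta=aBD$, so that $r\le\delta$. The map $x\mapsto p+aB[D(1-e^x)]$ sends the box $[p-aB(De^{p+\delta}),\,p+\delta]$ into itself. A root exists by Brouwer's theorem.

Fix $\eta>0$ with $\beta(1+\eta)^2<1$. We claim that for small $a$, at each node,

$$EF_z(p+r)\le(1+\eta)^2EV(p)+CE\phi(wr),\qquad w=Ce^{3(z+\delta)}\ge1. \tag{A.4}$$

First let $p\ge p_*\ge1$. For $0\le x\le p+\delta$, the number $y=x+z(1-e^x)$ satisfies $e^y\le\min(e^x,e^z/z)$. Therefore

$$F_z(x)\le e^y+ze^x\le e^p\,e^\delta\{z+\min(1,e^{z-p}/z)\}.$$

Letting $w\to-\infty$ in (2.3) shows that $Ez\le1$. By Jensen's inequality, $e^\delta\to1$ in $L^2$ as $a\to0$, uniformly in the networks. For large $p_*$ and small $a$, the conditional mean of the last bound is thus at most $(1+\eta)^2V(p)$. If instead $p+r<0$, then $|r|\ge1$ and $F_z(p+r)\le e^z+|r|\le C\phi(wr)$.

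Next let $p<p_*$. For $x\le p_*+\delta$ we have $|F_z'(x)|=|1-ze^x|\,|e^y-1|\le w\min(1,|x|)$. Hence

$$F_z(p+r)-F_z(p)\le w|r|\min(1,|p|+|r|)\le\eta V(p)+C\phi(wr).$$

Together with (A.3), this proves (A.4).

It remains to bound $E\phi(wr)$. Since $|e^x-1|\le e^\delta(|e^p-1|+\min(1,|r|))$,

$$w_i|r_i|\le\sum_jB_{ij}K_{ij}\big(|e^{p_j}-1|+\min(1,|r_j|)\big),\qquad K_{ij}=aw_iD_je^{\delta_j}.$$

The $K_{ij}$ are independent of $\mathcal F_{t-1}$, and $EK_{ij}^k\le C_ka^k$ for every $k$. In particular, $A=\max_iE\phi(w_ir_i)$ is finite when $m_t$ is.

Now use $K\min(1,|r|)\le|r|/3+K1\{K>1/3\}$ and the convexity of $\phi$. This gives $A\le Ca\,m_t+A/3+C_ka^k$. By (A.1) and (A.4),

$$m_{t+1}\le\beta\{(1+\eta)^2+Ca\}m_t+C_ka^k .$$

For small $a$ the factor is below one. Finally, $E\min(1,x_t(i)^2)\le C(m_t+A)$. ∎

### Proof of Theorem 2.3

a) The Jacobian of (2.2) at zero is $P\operatorname{diag}(1-z_t)$. A product of $t$ such matrices has expected norm at most $n(\beta E|1-z|)^t$, which bounds the exponent.

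There are $\delta_0>0$ and $\beta_2<1$ such that $\beta E|x+z(1-e^x)|\le\beta_2|x|$ for $|x|\le\delta_0$. Start the chain at a point of norm at most $\delta$, and kill it after its norm first exceeds $\delta_0$. After $k$ steps, each coordinate has mean absolute value at most $\beta_2^k\delta$. For $\delta$ small, depending on $n$, the chain therefore survives and converges to zero with probability at least $1/2$.

If $\|x_t\|\le K$ and $\|z_t\|\le e^{-K}$, then $\|x_{t+1}\|\le\beta\|x_t\|$. Hence the probability of convergence to zero is bounded below on every bounded set of starting points.

By (A.2), $\log(1+\|z_te^{x_t}\|)$ is bounded in $L^2$. Also

$$x_t\ge P^{t-1}x_1-\sum_{1\le k<t}P^k(z_{t-k}e^{x_{t-k}}).$$

By Chebyshev's inequality, the probability that $\|z_{t-k}e^{x_{t-k}}\|>K\beta^{-k/2}$ for some $k$ tends to zero as $K\to\infty$, uniformly in $t$. So $(x_t)$ is tight, and $\liminf\|x_t\|<\infty$ almost surely. Lévy's zero-one law now gives $x_t\to0$.

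b) Put $H=n^\kappa$ and $T_n=\exp(n^c)$. Call $t$ a *spike* if $\max_ix_t(i)\ge H$, and a *flood* if $\max_ix_t(i)\le-H$. The density $f$ of $z$ is comparable to $(1+u)^{-\nu-1}$ on $(0,\infty)$.

*Step 1: an initial spike.* By (A.2), time 1 is a spike with probability at least $1-\exp(-c'nH^{-\nu})\to1$. For the start $\hat\ell_1=\ell_1+\delta\mathbf 1$ we have $x_2\ge\lambda_1(1-e^{-\delta/2})z_1-\delta$, so the same holds for time 2.

*Step 2: spikes cause floods.* Let $j_t$ be the first node that maximises $x_t$. It is $\mathcal F_{t-1}$-measurable. Outside an event of probability at most $CnT_ne^{-H/4}\to0$,

$$\|z_t\|\le e^{H/4}\quad\text{and}\quad z_t(j_t)\ge e^{-H/4}\qquad\text{for all }t\le T_n .$$

Let $t$ be a spike with maximum $M\ge H$. For large $n$ we have $\Delta\le H/4$, so

$$x_{t+1}(i)\le M+e^{H/4}-e^{M-\Delta-H/4}\le M+e^{M/4}-e^{M/2}\le-e^{H/3}$$

for every $i$. By (A.2), $x_{t+1+k}\le-\beta^ke^{H/3}+e^{H/4}/(1-\beta)$. Up to time $T_n$, each spike is therefore followed by at least $c'H$ consecutive floods.

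*Step 3: a one-step inequality.* Call a set $U$ of nodes *separated* if $\sum_{j\in U\setminus\{i\}}P_{ij}\le\lambda_1/8$ for all $i\in U$. Fix such a set and the state $x_t$. Write $X(\zeta)$ for the value of $x_{t+1}$ when $z_t=\zeta$, and let

$$A=\{\zeta:\max_iX_i(\zeta)<H\},\qquad \mathcal C(\zeta)=\{i\in U:x_t(i)\le-H<X_i(\zeta)\}.$$

We claim that, for some $q\ge c'H^{-\nu}$,

$$E\big[1_A(z_t)\,(1+q)^{|\mathcal C(z_t)|}\,\big|\,\mathcal F_{t-1}\big]\le1. \tag{A.5}$$

Let $H'=16H/\lambda_1$ and $\tau(u)=u+H'(1+\int_0^uf)$. This map is increasing, and $\tau(u)-u\in[H',2H']$. Almost everywhere,

$$\frac{f(\tau(u))\,\tau'(u)}{f(u)}=\frac{f(\tau(u))}{f(u)}+H'f(\tau(u)).$$

For $u\ge H'$, the first term is bounded below by a constant. For $u<H'$, the second is at least $c'H^{-\nu}$. Let $q$ be the resulting lower bound.

For $\mathcal J\subset U$, let $\tau_{\mathcal J}$ apply $\tau$ to the coordinates in $\mathcal J$, and let $A_{\mathcal J}=\{\zeta\in A:\mathcal J\subset\mathcal C(\zeta)\}$. A change of variables gives $\Pr(\tau_{\mathcal J}A_{\mathcal J})\ge q^{|\mathcal J|}\Pr(A_{\mathcal J})$.

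Take $\zeta\in A_{\mathcal J}$. For $j\in\mathcal J$, the coefficient of $\zeta_j$ in $X_i$ is $P_{ij}(1-e^{x_t(j)})\in[P_{ij}/2,P_{ij}]$. Thus

$$X_i(\tau_{\mathcal J}\zeta)\ge-H+\lambda_1H'/2=7H\quad(i\in\mathcal J),$$

$$X_i(\tau_{\mathcal J}\zeta)\le H+2H'\lambda_1/8=5H\quad(i\in U\setminus\mathcal J).$$

So the image point determines $\mathcal J$, and the sets $\tau_{\mathcal J}A_{\mathcal J}$ are disjoint. It follows that $\sum_{\mathcal J}q^{|\mathcal J|}\Pr(A_{\mathcal J})\le1$, which is (A.5).

*Step 4: floods last until the next spike.* Colour the nodes independently and uniformly with $m=\lceil16/(\eta\lambda_1)\rceil$ colours. Discard $i$ if the sum of $P_{ij}$ over the other nodes of its colour exceeds $\lambda_1/8$. By Markov's inequality, this has probability at most $\eta/2$. Hence there are $m$ separated sets that cover all but $\eta n/2$ nodes.

Suppose that $s$ is a flood, and let $\sigma$ be the next spike. For one of the $m$ sets, let $K_t$ count the upcrossings of $-H$ by its nodes during $(s,t]$. By (A.5), $1\{t<\sigma\}(1+q)^{K_t}$ is a non-negative supermartingale starting at one. By the maximal inequality, the probability that more than $\eta n$ nodes lie above $-H$ at some time in $[s,\sigma)$ is at most

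$$m(1+q)^{-\eta n/(2m)}\le m\exp(-c'n^{1-\kappa\nu}).$$

The sum of this bound over $s\le T_n$ tends to zero.

Therefore, with probability tending to one, the only exceptional times are time 1 and the spikes. By Step 2, spikes are at least $c'H$ apart. ∎

### Proof of Theorem 2.4

We may assume that $\nu\le d+1$ and $\rho_1\le1$. Fix $p\in(d,\nu)$ and put

$$G(v)=v+v^p,\qquad \psi(u)=\min(u,u^{-(\nu-p)/2}).$$

The functions $\psi$ and $\min(1,\cdot)$ are subadditive, because their ratios to $u$ are non-increasing.

*Step 1: a surface estimate.* We show that, for every node $j$ and every $M\ge0$,

$$\sum_{k\ge0}\sum_i\psi\big(M(P^k)_{ij}\big)\le C\,G(\log(1+M)), \tag{A.6}$$

$$\sum_{0\le k<T}\sum_i\min\big(1,M(P^k)_{ij}\big)\le C\,T^{1-(p-d)}G(\log(1+M)). \tag{A.7}$$

The torus kernel is the periodisation of the corresponding kernel $\pi_k(i)$ on $\mathbb Z^d$. By subadditivity it suffices to treat $\pi_k$.

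Let $\mathcal E$ be the set of Rook or Queen steps. Expanding $(I-\lambda_0W)^{-k}$ gives, for $k\ge1$,

$$\pi_k(i)=\sum_{\mathbf m}\frac k\sigma\,\frac{\sigma!}{k!\prod_em_e!}\,\lambda_1^k\Big(\frac{\lambda_0}{|\mathcal E|}\Big)^{\sigma-k},\qquad\sigma=k+\sum_em_e,$$

where the sum runs over non-negative integers $(m_e)_{e\in\mathcal E}$ with $\sum_em_ee=i$. For real non-negative arguments define

$$\mathcal H(k,\mathbf m)=k\log\frac{k}{\lambda_1\sigma}+\sum_em_e\log\frac{|\mathcal E|m_e}{\lambda_0\sigma}.$$

By the entropy bounds for multinomial coefficients (Cover and Thomas, 2006, Theorem 11.1.3), each summand lies between $(1+\sigma)^{-C}e^{-\mathcal H}$ and $e^{-\mathcal H}$. Since $\lambda_0+\lambda_1<1$, the log-sum inequality gives $\mathcal H\ge c\sigma$, and clearly $\mathcal H\le C\sigma$. A bounded change of the arguments changes $\mathcal H$ by at most $C\log(2+\sigma)$.

For real $(s,y)\in[0,\infty)\times\mathbb R^d$, let $\mathcal H^*(s,y)$ be the minimum of $\mathcal H(s,\mathbf m)$ over real $\mathbf m\ge0$ with $\sum_em_ee=y$. It is homogeneous of degree one and comparable to $s+|y|$.

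Let $(s,y)$ lie in the unit cube $(k-1,k]\times(i+[0,1)^d)$. Rounding and adding boundedly many unit steps turns a feasible $\mathbf m$ for $y$ into a feasible integer vector for $i$. Conversely, a bounded change turns a feasible vector for $i$ into one for $y$. Terms with $\sigma>C(k+|i|)$ contribute at most $e^{-\mathcal H^*}$ in total, and only polynomially many other terms exist. Therefore

$$|\log\pi_k(i)+\mathcal H^*(s,y)|\le C\log(2+k+|i|). \tag{A.8}$$

The cubes of the points with $-\log\pi_k(i)\in[r,r+1)$ are disjoint and lie in $\{|\mathcal H^*-r|\le C\log(2+r)\}$. By homogeneity, $\{\mathcal H^*\le r\}$ has volume proportional to $r^{d+1}$. So there are at most $C(1+r)^d\log(2+r)$ such points, and the left side of (A.6) is at most

$$C\sum_{r\ge0}(1+r)^d\log(2+r)\,\psi(Me^{-r}).$$

This is at most $CM$ for $M\le e$ and at most $C(\log M)^p$ for $M>e$, which proves (A.6).

Finally, (A.8) gives $\pi_k(i)\le Ce^{-c(k+|i|)}$. The left side of (A.7) is thus at most $CM$ for $M\le e$, and at most $C(\log M)^d\min(T,\log M)$ otherwise. This proves (A.7).

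*Step 2: two envelopes.* Let $K=\sqrt\beta/(1-\sqrt\beta)$, so that $\sqrt\beta(K+1)=K$. Starting from $u_1=x_1^-$ and $v_1=x_1^+$, define

$$u_{t+1}=P(u_t+a_t),\qquad a_t=\big(z_t(e^{x_t^+}-1)-x_t^+\big)^+,$$

$$v_{t+1}=P(v_t+b_t),\qquad b_t=z_t\min(u_t,1)\,1\big\{z_t>\max(1,\sqrt{u_t}/(K+1))\big\}.$$

We claim that

$$0\le x_t+u_t\le v_t+\min(u_t,K\sqrt{u_t}). \tag{A.9}$$

This holds at $t=1$. Assume it at time $t$, fix a node and put $y=x+z(1-e^x)$. We verify that

$$0\le y+u+a\le v+b+\min(u,(K+1)\sqrt u). \tag{A.10}$$

If $x>0$, then $y+a=y^+\in[0,x]$, and (A.10) follows from (A.9). If $x\le0$, then $a=0$ and $x\le y\le x+z\min(u,1)$. The lower bound is clear, and there are three cases for the upper bound.

- If the indicator in $b$ equals one, then $y\le x+b$.
- If $z\le1$, then $y\le0$, so $y+u\le u$. Also $y+u\le v+K\sqrt u+\min(u,1)\le v+(K+1)\sqrt u$.
- If $1<z\le\sqrt u/(K+1)$, then $(K+1)\sqrt u\le u$ and $y+u\le v+K\sqrt u+z\le v+(K+1)\sqrt u$.

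Apply $P$ to (A.10), and use $P\sqrt u\le\sqrt{\beta Pu}$ and $Pu_t\le u_{t+1}$. This gives (A.9) at time $t+1$. In particular, $-u_t\le x_t\le v_t$.

*Step 3: summability.* Let $g_t=n^{-1}\sum_iEG(v_t(i))$ and $f_t=n^{-1}\sum_iE\psi(u_t(i))$. Both are finite. Markov's inequality gives

$$E[G(b_t)\mid\mathcal F_{t-1}]\le C\,Ez^\nu\,\psi(u_t).$$

The column sums of $P$ equal $\beta$ on the torus, and $G(v+b)\le(1+\eta)G(v)+C_\eta G(b)$ for each $\eta>0$. By (A.1), there is $\beta_1<1$ with

$$g_{t+1}\le\beta_1g_t+C\,Ez^\nu f_t. \tag{A.11}$$

Since $x_t^+\le v_t$, we have $\log(1+a_t)\le(1+z_t)v_t$. Hence $n^{-1}\sum_jEG(\log(1+a_t(j)))\le Cg_t$. Now write $u_t=P^{t-1}u_1+\sum_{s<t}P^{t-s}a_s$. Subadditivity and (A.6) give

$$\sum_{t\le T}f_t\le C_0+C\sum_{t\le T}g_t, \tag{A.12}$$

where $C_0$ accounts for the start, which is bounded in $L^p$.

The constants $C$ in (A.11) and (A.12) do not depend on $\rho_1\le1$, and $Ez^\nu\to0$ as $\rho_1\to0$. For small $\rho_1$, summing (A.11) and inserting (A.12) therefore gives $\sum_tg_t\le C$, uniformly in $n$.

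Finally, $\min(1,|x_t|)\le v_t+\min(1,u_t)$. The same decomposition of $u_t$ and (A.7) give $\operatorname{err}_T(W)\le CT^{-(p-d)}$. The statement for $\nu<d$ follows from Theorem 2.3 b) with $\kappa\in(1/d,1/\nu)$. ∎

### Proof of Theorem 2.5

Unmarked sums run over $b<t\le T$ and all nodes. Write $x_t=(\ell_t-\hat\ell_t(\theta))/2$ and $\delta=\theta-\theta_0$. Up to a term free of $\theta$, the log-likelihood equals

$$\Lambda(\theta)=\sum\big\{x-\tfrac12\varepsilon^2(e^{2x}-1)\big\}.$$

Subtracting the filter from (2.1) gives

$$R_{t+1}\delta=-2(I-\theta_5W)x_{t+1}+2\theta_4x_t+(\theta_2|\varepsilon_t|+\theta_3\varepsilon_t)(1-e^{x_t}). \tag{A.13}$$

*Step 1: information and score.* Expanding (2.3) at $w=0$ gives $E(1-z)^2\le1$. Choose $q\in(2,3]$ with $\beta\|1-z\|_q<1$. The recursion for $J_t$ is then a contraction in the largest $L^q$ norm of the entries.

So the entries of $J_t$, like those of $R_t$, are bounded in $L^q$. They are approximated in $L^q$ by functions of $\varepsilon_{t-1},\dots,\varepsilon_{t-m}$, with an error that is geometric in $m$ and uniform in the network. The law of large numbers for uniformly integrable $m$-dependent sequences, applied in $t$, yields

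$$\frac1N\sum_{b<t<T}R_{t+1}'R_{t+1}-\frac1nER_t'R_t\to0,\qquad \frac2N\sum_{b<t\le T}J_t'J_t-\mathcal I_n\to0,\qquad \hat{\mathcal I}-\mathcal I_n\to0$$

in probability. Here $\hat{\mathcal I}=2N^{-1}\sum\varepsilon_t(i)^2J_t(i)'J_t(i)$, and $J_t(i)$ is the $i$th row of $J_t$.

The variable $R_{t+1}(i)\delta$ is a sum of functions of single innovations. Those of $\varepsilon_t(j)$, $j\ne i$, contribute at least $c\delta_5^2\sum_jW_{ij}^2$ to its variance. Hence $n^{-1}E|R_t\delta|^2\ge c\delta_5^2$. The first four regressors $(1,|\varepsilon_t(i)|,\varepsilon_t(i),\ell_t(i))$ have a uniformly positive definite second moment matrix. The triangle inequality now gives

$$n^{-1}E|R_t\delta|^2\ge c|\delta|^2. \tag{A.14}$$

We have $R_{t+1}=-2(I-\lambda_0W)J_{t+1}+2\lambda_1\operatorname{diag}(1-z_t)J_t$, and $W$ has bounded spectral norm. So (A.14) implies $cI\le\mathcal I_n\le CI$.

Let $Z=N^{-1/2}\sum(1-\varepsilon_t(i)^2)J_t(i)'$. Its terms are martingale differences in lexicographic order, with bounded $q$th moments before scaling. The martingale central limit theorem gives $\mathcal I_n^{-1/2}Z\Rightarrow\mathcal N(0,I_5)$.

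*Step 2: linearising the filter.* Fix $\theta$ with $|\delta|\le N^{-1/2}\log^2N$. Let $S^\theta,P^\theta,z^\theta$ be formed with $\theta$, so that $|z^\theta-z|\le C|\delta|z$. Let $\xi_t$ be the stationary solution of

$$\xi_{t+1}=P^\theta[(1-z^\theta_t)\xi_t]-\tfrac12S^\theta R_{t+1}\delta .$$

The contraction of Step 1 gives $\|\xi_t(i)\|_q\le C|\delta|$ and $\|\xi_t(i)-J_t(i)\delta\|_q\le C|\delta|^2$. By (A.13), the remainder $r_t=x_t-\xi_t$ satisfies

$$r_{t+1}=P^\theta\big[r_t+z^\theta_te^{\xi_t}(1-e^{r_t})-z^\theta_tV(\xi_t)\big]. \tag{A.15}$$

We use two elementary bounds, valid for $s,k\ge0$ and $0<\eta\le1$:

$$|s\,\partial_sF_s(r)|\le Ce^{2s}V(r),\qquad V(y-k)\le(1+\eta)V(y)+k^2/\eta. \tag{A.16}$$

In the first, the left side equals $s|1-e^r|\,|e^{r+s(1-e^r)}-1|$. This is at most $Ce^{2s}r^2$ for $|r|\le1$, at most $se^s$ for $r<-1$, and at most $(1+s)e^r$ for $r>1$. The second is clear if $y\ge k$. Otherwise replace $y$ by $\min(y,0)$, and use $V''\le1$ and $(V')^2\le2V$ on the negative half-line.

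Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that $\|\xi_s\|\le\eta$ for $1\le s\le t$. Then $\Pr(\mathcal G_T^c)\le CN|\delta|^q$. On $\mathcal G_t$ we have $|\log(z^\theta_te^{\xi_t}/z_t)|\le2\eta$ for large $N$. Fix $\eta$ small, and apply (A.1), (A.16) and (A.3) to (A.15). Since $\xi^4\le|\xi|^q$ on $\mathcal G_t$, there is $\beta_1<1$ with

$$\max_iE[V(r_{t+1}(i));\mathcal G_{t+1}]\le\beta_1\max_iE[V(r_t(i));\mathcal G_t]+C|\delta|^q .$$

The initial term is bounded and $b/\log N\to\infty$. Hence $E[V(r_t(i));\mathcal G_t]\le N^{-1-c}$ for all $t>b$ and some $c>0$.

*Step 3: the quadratic expansion.* Put $\bar r_t=r_t1\{\mathcal G_t,|r_t|\le1\}+\xi_t-J_t\delta$. These variables are predictable, with $E\bar r_t(i)^2\le CN^{-1-c}$. Outside an event of probability $O(N^{-c})$, we have $x_t=J_t\delta+\bar r_t$ and $|x_t|\le2$ for all $t>b$. On the complement of that event, $|x_t(i)|^3$ has mean $O(N^{-1-c})$ by Step 2.

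For $|x|\le2$, a summand of $\Lambda$ equals $(1-\varepsilon^2)x-\varepsilon^2x^2+O(\varepsilon^2|x|^3)$. Use orthogonality of martingale differences for $\sum(1-\varepsilon^2)\bar r$, and the Cauchy–Schwarz inequality for the quadratic term. By Markov's inequality, for some $c'>0$ and with $u=\sqrt N\delta$,

$$\Pr\Big(\big|\Lambda(\theta)-u'Z+\tfrac12u'\hat{\mathcal I}u\big|>N^{-c'}\Big)\le CN^{-c'}. \tag{A.17}$$

The ball $|u|\le\log^2N$ contains $O(\log^{15}N)$ grid points, so the expansion holds at all of them simultaneously. It also holds at $\theta_0$. In particular, both $\Lambda(\hat\theta)$ and $\Lambda(\tilde\theta)$ are at least $-o_P(1)$.

*Step 4: localisation.* We use the classical square-root likelihood ratio bound (compare Barron and Cover, 1991). For standard normal $\varepsilon$,

$$E\exp\Big(\tfrac12\big\{x-\tfrac12\varepsilon^2(e^{2x}-1)\big\}\Big)=(\cosh x)^{-1/2}.$$

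Put $\Phi(\theta)=\sum\phi(x)$. Since $x_t$ is predictable, $E\exp\{(\Lambda(\theta)+\Phi(\theta))/2\}=1$ for every $\theta$. On any deterministic set of $M$ parameter values, we thus have

$$\max(\Lambda+\Phi)\le2\log(MN) \tag{A.18}$$

with probability at least $1-1/N$. Applied to the grid, this gives $\Phi(\hat\theta)=O_P(\log N)$.

With probability tending to one, all entries of $\varepsilon_t$ and $R_t$ up to time $T$ are at most $C\sqrt{\log N}$ in absolute value, and $\|Y_t\|\le N$. We work on this event. For $\theta\in\mathcal K$, the shock term of the filter is non-negative, so $-C\le\hat\ell_t(\theta)\le CN$. Hence

$$\|\hat\ell_{t+1}(\theta)-\hat\ell_{t+1}(\theta^*)\|\le CN\big(\|\hat\ell_t(\theta)-\hat\ell_t(\theta^*)\|+|\theta-\theta^*|\big).$$

So $\Lambda+\Phi$ is $N^{CT}$-Lipschitz on $\mathcal K$. Applying (A.18) to an $N^{-CT}$-net gives $\Phi(\tilde\theta)=O_P(T\log N)$.

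Convexity and the bounded column sums give $\sum\phi(Wx)\le C\Phi(\theta)$. Also $\min(1,(e^x-1)^2)\le C\phi(x)$. By (A.13), uniformly on $\mathcal K$,

$$\sum_{b<t<T}\sum_i\min\big(1,(R_{t+1}(i)\delta)^2\big)\le C\,\Phi(\theta)\log N .$$

Since $(R_{t+1}(i)\delta)^2\le C\log N$, Step 1 and (A.14) bound the left side below by $cN|\delta|^2/\log N$, with probability tending to one. Thus

$$|\theta-\theta_0|^2\le C\,\Phi(\theta)\,N^{-1}\log^2N\qquad\text{for all }\theta\in\mathcal K .$$

Taking $\theta=\tilde\theta$ proves b).

Taking $\theta=\hat\theta$ shows that $\hat\theta$ lies in the ball of Step 3 with probability tending to one. On the scale of $u$, the grid contains a point within $O(1/\log N)$ of $\hat{\mathcal I}^{-1}Z=O_P(1)$. By (A.17),

$$\sqrt N(\hat\theta-\theta_0)=\mathcal I_n^{-1}Z+o_P(1),\qquad 2\{L(\hat\theta)-L(\theta_0)\}=Z'\mathcal I_n^{-1}Z+o_P(1).$$

Part a) follows from Step 1. ∎
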